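# Effective Resistance and the Cost of Abstraction Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with a given state abstraction requires data in each of its abstract states. We ask what the data must cover in order to *choose* among abstractions that do not refine one another. View the abstract states of two candidates as the vertices of a bipartite graph, and each sample as a unit resistor joining the two abstract states that contain it. For permutable candidate sets, which include nested abstractions and subsets of state features, the answer is the effective resistance $\rho$ of this graph. When some candidate is a homomorphism, the minimax loss at horizon $H$ is $\tilde\Theta(\min\{H,\sqrt{H^3\rho}\})$ for every placement of the samples. A related flow problem governs approximate homomorphisms. As a consequence, selecting $k$ binary features from near-uniform data takes about $2^k$ samples, as if the features were known. If the features are only $Q^*$-irrelevant, $4^k$ samples are necessary.

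## 1. Introduction

This paper concerns batch reinforcement learning (RL) with a large state space, a fixed dataset, and several state abstractions of unknown quality. The agent picks an abstraction, estimates an abstract model, and plans in that model. Jiang et al. (2015) showed how to make this choice when the candidates are successive refinements. Their guarantee places no restriction on the dynamics, and it measures the data by the smallest sample count of an abstract state-action pair.

Candidates built from different features are not nested. The usual remedy is to compare two such candidates on their common refinement. If each has $N$ abstract states, the refinement can have $N^2$, so a dataset that is ample for either candidate may leave most of it empty. On the other hand, it is not enough to cover each candidate separately. If two features always agree in the data, nothing tells us which to trust in a state where they disagree.

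We therefore ask: *which property of a dataset determines how well one can select an abstraction from it?* The answer is an effective resistance. For nested candidates this resistance is the reciprocal of a sample count, which explains why counts sufficed in that case. We prove the following, where $H=1/(1-\gamma)$.

- **A characterization for every dataset.** For permutable candidates that include a homomorphism, the minimax loss is $\tilde\Theta(\min\{H,\sqrt{H^3\rho}\})$ (Corollary 1). Our algorithm compares candidates on their common *coarsening*.
- **Oracle inequalities.** For approximate homomorphisms, a pairwise flow condition determines, up to logarithmic factors, which guarantees on $Q$-value error can hold simultaneously (Theorems 1 and 2).
- **Feature selection.** With near-uniform data, $\tilde O(2^k|A|H^3/\epsilon^2)$ samples suffice to select $k$ out of $d$ binary features and obtain an $\epsilon$-optimal policy (Corollary 3). This is optimal even when the features are known. Jiang et al. (2015) left feature selection as future work.
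- **Two limits.** For $Q^*$-irrelevant abstractions, the common refinement must be covered (Theorem 3). Without permutability, resistance gives no bound at all (Theorem 4).

Section 2 sets up the problem. Section 3 defines resistance and gives the lower bound. Section 4 presents the algorithm and its consequences, Section 5 discusses earlier work, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Markov Decision Processes (MDPs)

Let $M=\langle S,A,P,R,\gamma\rangle$ be a finite MDP with $|A|\ge2$ and random rewards in $[0,1]$. Values lie in $[0,H]$. We write $B$ for the Bellman optimality operator and $(PV)(s,a)$ for the expected value of $V$ at the next state. Policies are deterministic and stationary.

### 2.2. Abstractions and Data

An abstraction $h$ is identified with the partition of $S$ that it induces, whose parts we call *cells*. A function is *$h$-measurable* if it is constant on each cell. We write $h\vee g$ for the coarsest common refinement of $h$ and $g$, and $h\wedge g$ for their finest common coarsening. "Coarser" includes equality.

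**Data.** The dataset is $D=\{(s_i,a_i,r_i,s_i')\}_{i=1}^n$. The pairs $(s_i,a_i)$ form the *design*, which is arbitrary and fixed. The outcomes $(r_i,s_i')$ are drawn independently from $M$. Designs sampled from a distribution are treated in Section 4.3. Let $n^h(D)$ be the smallest number of samples in any cell-action pair of $h$.

**Model.** Let $M_D^h$ be the maximum-likelihood abstract model, completed arbitrarily where there are no data. Let $Q_h$, $V_h$ and $\pi_h$ be its optimal value functions and policy, lifted to $S$. Define

$$\mathrm{Loss}(h,D)=\|V_M^*-V_M^{\pi_h}\|_\infty,\qquad \mathrm{Err}(h,D)=\|Q_M^*-Q_h\|_\infty .$$

Both are at most $H$, and $\mathrm{Loss}\le 2H\cdot\mathrm{Err}$ (Singh & Yee, 1994).

**Quality.** Given an abstract model on $h(S)$, let $\epsilon_R$ be its largest reward error over all $(s,a)$. Let $\epsilon_T$ be its largest $L_1$ error in predicting the distribution of $h(s')$. Define $\mathrm{Appr}(h)$ as the minimum of $\epsilon_R+\gamma H\epsilon_T/2$ over abstract models. This is at most the quantity of the same name in Jiang et al. (2015). We call $h$ a *homomorphism* if $\mathrm{Appr}(h)=0$.

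### 2.3. Problem Statement

We must select an abstraction with small loss from a set $\mathcal H$. Let $N=\max_{h\in\mathcal H}|h(S)|$.

Two abstractions $h,g$ are *permutable* if, inside each cell of $h\wedge g$, every cell of $h$ intersects every cell of $g$. Equivalently, their equivalence relations commute under composition.

**Assumption 1.** The members of $\mathcal H$ are pairwise permutable, and $\mathcal H$ is closed under $\wedge$.

The assumption involves neither the dynamics nor the data. It holds for successive refinements, for all subsets of at most $k$ coordinates of a product space, and for all prunings of a decision tree. It also holds for grids that choose one of several nested resolutions in each coordinate. A permutable set stays permutable when closed under $\wedge$.

The notation $\tilde O,\tilde\Theta$ hides factors polynomial in $\log(nHN|A||\mathcal H|/\delta)$, where $\delta$ is the failure probability.

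## 3. A Lower Bound for a Pair of Abstractions

Fix $h$, $g$ and an action $a$. The *sample graph* has the cells of $h$ on the left and the cells of $g$ on the right. Each sample with $a_i=a$ contributes an edge from $h(s_i)$ to $g(s_i)$.

**Definition 1.** An *$(h,g)$-flow at $(s,a)$* is a vector $\theta\in\mathbb R^n$, supported on $\{i:a_i=a\}$, such that

$$\sum_i\theta_i f(s_i)=f(s)\quad\text{whenever $f$ is $h$-measurable or $g$-measurable.}\tag{1}$$

Minimizing over these flows, with $\min\emptyset=\infty$, define

$$\rho(h,g)=\max_{s,a}\min_\theta\|\theta\|_2^2,\qquad K_\lambda(h,g)=\max_{s,a}\min_\theta\Big(\lambda\|\theta\|_1+\sqrt H\,\|\theta\|_2\Big).$$

Let $\rho(\mathcal H)=\max_{h,g\in\mathcal H}\rho(h,g)$.

Taking $f$ to be the indicator of a cell shows that (1) describes the unit flows from $h(s)$ to $g(s)$. Thus $\rho(h,g)$ is the largest effective resistance between two cells that share a state, and $K_0=\sqrt{H\rho}$.

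Every flow must leave $h(s)$ and enter $g(s)$, and one option is to use only the direct edges. Hence

$$\frac1{\min\{n^h(D),n^g(D)\}}\le\rho(h,g)\le\frac1{n^{h\vee g}(D)}.$$

The two ends coincide for nested abstractions. In general $\rho$ can be small when the right end is infinite. It can also be large when the left end is small, since a cut of $m$ edges between $h(s)$ and $g(s)$ forces $\rho\ge1/m$.

Both our lower and upper bounds use the following lemma.

**Lemma 1.** *Fix $h,g,s,a$ and $\lambda\ge0$. Let $K$ be the minimum of $\lambda\|\theta\|_1+\sqrt H\|\theta\|_2$ over $(h,g)$-flows at $(s,a)$.*

*(i) If $K<\infty$, the minimizer is unique, uses only samples in the $(h\wedge g)$-cell of $s$, and satisfies $\|\theta\|_\infty\le K^2/H$.*

*(ii) For every finite $t\in[0,K]$, there are an $h$-measurable $\phi$ and a $g$-measurable $\psi$ with values in $[0,t]$ such that $\phi(s)=t$, $\psi(s)=0$, and*

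$$\sum_{i:a_i=a}\big(|\phi(s_i)-\psi(s_i)|-\lambda\big)_+^2\le H.\tag{2}$$

**Theorem 1** (Lower bound for every design). *Let $\gamma\ge1/2$, and suppose $h\wedge g$ has at least two cells. Let $\lambda\ge0$ and suppose $\Delta=\min\{1,K_\lambda(h,g)\}-\lambda>0$. There are two MDPs, one with $\mathrm{Appr}(h)\le\lambda$ and one with $\mathrm{Appr}(g)=0$, such that:*

- *any algorithm that outputs a policy has loss at least $H\Delta/72$ with probability at least $3/8$ in one of them;*
- *any estimator of $Q_M^*$ has error at least $H\Delta/144$ with probability at least $3/8$ in one of them.*

Both proofs are in Appendix A. The condition on $h\wedge g$ says that the candidates share some distinction, such as recognizing termination. The theorem applies even to algorithms that do not select an abstraction.

## 4. Proposed Algorithm and Theoretical Analysis

We describe the desired guarantees by a finite list of *promises* $(h_j,\lambda_j,u_j)_{j\in J}$, with $h_j\in\mathcal H$, $\lambda_j\ge0$ and $u_j>0$. Promise $j$ asks for error at most $Hu_j$ whenever $\mathrm{Appr}(h_j)\le\lambda_j$. When that condition holds in $M$, we call $j$ *active*. Listing each abstraction with several tolerances expresses an oracle inequality.

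**Definition 2.** Put $\lambda_{jj'}=\max\{\lambda_j,\lambda_{j'}\}$ and $u_{jj'}=\max\{u_j,u_{j'}\}$. The list is *consistent* if $K_{\lambda_{jj'}}(h_j,h_{j'})\le u_{jj'}$ for all $j,j'\in J$, including $j=j'$.

Consistency depends only on the design, so it can be checked before looking at any outcome.

For $V:S\to[0,H]$, associate with each sample the vector

$$X_i^V=\Big(r_i+\gamma V(s_i'),\ \ \tfrac{\gamma}{H}\big(V(s_i')-V(s_i)\big)^2\Big)\in[0,H]^2 .$$

Let $\mu^V(s,a)$ be its expectation for a fresh transition from $(s,a)$, and let $w^V(s,a)$ be the second coordinate of that expectation.

**Definition 3.** Let $c\in\mathcal H$ be coarser than $h_j$ and $h_{j'}$. Define

$$F_c^{jj'}(s,a)=\sum_i\theta_iX_i^{V_c},$$

where $\theta$ is the optimal $(h_j,h_{j'})$-flow at $(s,a)$ for $\lambda=\lambda_{jj'}$. Write $F_c^j=F_c^{jj}$, and set

$$\sigma_c^j(s,a)^2=1+\max_{\tilde s:\,c(\tilde s)=c(s)}\big[F_c^j(\tilde s,a)\big]_2 ,$$

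where $[\cdot]_2$ denotes the second coordinate.

By uniqueness of the optimal flow, $F_c^{jj'}=F_c^{j'j}$. Also, $F_c^j(s,a)$ is the plain average of $X_i^{V_c}$ over the samples with action $a$ in the $h_j$-cell of $s$. The algorithm uses the constants

$$b=1+\log_2N,\qquad L=\ln\frac{20H\sqrt n\,|J|^2|\mathcal H|N^2|A|}{\delta},\qquad\kappa=28\sqrt L .$$

> **Algorithm 1** TestAndCoarsen$(D,\mathcal H,J,\delta)$
>
> 1. Discard every promise with $24b\kappa u_j>1$.
> 2. Call a remaining $j$ *refuted* if, for some remaining $j'$, some $c\in\mathcal H$ coarser than $h_j$ and $h_{j'}$, and some $(s,a)$,
> $$\|F_c^{jj'}(s,a)-F_c^j(s,a)\|_\infty>\kappa\,u_{jj'}\,\sigma_c^j(s,a).\tag{3}$$
> 3. Among the remaining unrefuted promises, let $G$ be those with the smallest $u_j$.
> 4. **Output** $\hat h=\bigwedge_{j\in G}h_j$, or any candidate if $G$ is empty.

Test (3) depends on $s$ only through $h_j(s)$ and $h_{j'}(s)$. There are therefore at most $|J|^2|\mathcal H|N^2|A|$ tests.

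### 4.1. Intuition of the Algorithm

Think of the cells of $h$ as rows and those of $g$ as columns. Suppose entry $(x,y)$ has no data, but $(x,y')$, $(x',y')$ and $(x',y)$ do. Then

$$f(x,y')-f(x',y')+f(x',y)=f(x,y)$$

whether $f$ depends only on the row or only on the column. A flow averages many such paths. It estimates $f(x,y)$ without bias under *either* hypothesis, and test (3) asks each candidate to agree with this estimate.

Flows have negative weights, so using them inside value iteration could amplify errors at every step. We apply them only once, to the backup of $V_c$ for a common coarsening $c$. That backup is constant along rows if $h$ is a homomorphism, and along columns if $g$ is. If one candidate is correct and both pass, it is nearly constant along both. By permutability it is then nearly constant on the cells of $c$, so $Q_c$ has a small Bellman residual at every primitive state.

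The second coordinate of $X_i^V$ checks that the noise level is also nearly constant on these cells. This is what gives the optimal power of $H$.

### 4.2. Theoretical Analysis

**Theorem 2.** *Suppose Assumption 1 holds and the list is consistent. Let $C=240b\kappa$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\mathrm{Err}(\hat h,D)\le CHu_j\quad\text{for every active }j .$$

*On the same event, if an active $j$ has the smallest $u_j$ in the list, then $\mathrm{Loss}(\hat h,D)\le CHu_j$.*

Theorem 1 supplies a converse under its conditions. Consider a list with $\lambda_j\le u_j$ for all $j$. If some pair has $\min\{1,K_{\lambda_{jj'}}(h_j,h_{j'})\}>145\,u_{jj'}$, then no estimator keeps both promises with probability above $5/8$. Consistency is thus necessary up to a constant and sufficient up to the logarithmic factor $C$.

Applying Theorem 2 to the list $\{(h,0,\sqrt{H\rho(\mathcal H)}):h\in\mathcal H\}$, and Theorem 1 with $\lambda=0$, gives our main characterization.

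**Corollary 1.** *Suppose Assumption 1 holds, $\gamma\ge1/2$, and every candidate has at least two cells. Consider the MDPs for which some candidate is a homomorphism. For every design, the smallest loss that an algorithm can guarantee on this class with probability $3/4$ is*

$$\tilde\Theta\Big(\min\big\{H,\sqrt{H^3\rho(\mathcal H)}\big\}\Big).$$

*The upper bound needs only Assumption 1.*

The proof of Theorem 2 uses three lemmas, proved in Appendix B.

**Lemma 2.** *For a consistent list, the following holds with probability at least $1-\delta$. For all $j,j'$ remaining after Step 1 with $j$ active, all $c\in\mathcal H$ coarser than $h_j$ and $h_{j'}$, and all $(s,a)$,*

$$\|F_c^{jj'}(s,a)-\mu^{V_c}(s,a)\|_\infty\le\tfrac\kappa2\,u_{jj'}\,\sigma_c^j(s,a).$$

**Lemma 3.** *Let $c$ be the finest common coarsening of some members of $\mathcal H$. Any two states in one cell of $c$ are joined by at most $b$ moves, each within a cell of one of those members.*

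**Lemma 4.** *In any MDP with rewards in $[0,1]$, let $Q$ take values in $[0,H]$ and let $V=\max_aQ(\cdot,a)$. Suppose $|BQ-Q|\le e\sqrt{1+w^V}$ pointwise for some $e\le1$. Then $\|Q-Q^*\|_\infty\le5eH$, and every policy greedy for $Q$ has loss at most $6eH$.*

*Proof of Theorem 2.* Work on the event of Lemma 2. Fix an active promise $*$ and put $u=u_*$. If it was discarded, then $CHu>H$ and there is nothing to prove. Otherwise $e:=24b\kappa u\le1$.

By Lemma 2 and the triangle inequality, $*$ is not refuted. So $G$ is nonempty and $u_j\le u$ for $j\in G$. Let $c=\hat h\wedge h_*\in\mathcal H$. Fix a cell $z$ of $c$ and an action $a$, and drop $c$ and $a$ from the notation. The numbers $\sigma^j$ are constant on $z$ and at least $1$.

*Step 1: the survivors agree.* Let $j\in G$. Neither $j$ nor $*$ is refuted, and both were compared with $F^{j*}$. Hence, on $z$,

$$\|F^j-F^*\|_\infty\le\kappa u(\sigma^j+\sigma^*).$$

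Maximizing the second coordinates over $z$ gives $|(\sigma^j)^2-(\sigma^*)^2|\le\kappa u(\sigma^j+\sigma^*)$. Therefore $\sigma^j\le\sigma^*+\kappa u\le2\sigma^*$, and

$$\|F^j-F^*\|_\infty\le3\kappa u\sigma^*\quad\text{on }z.\tag{4}$$

*Step 2: the estimates are nearly constant on $z$.* Since $F^j$ is $h_j$-measurable, (4) shows that $F^*$ varies by at most $6\kappa u\sigma^*$ within each cell of $h_j$ in $z$. It is constant within each cell of $h_*$. By Lemma 3, it varies by at most $6b\kappa u\sigma^*$ over $z$.

Take the smallest axis-parallel rectangle containing the values of $F^*$ on $z$, and enlarge it by $3\kappa u\sigma^*$ in each direction. The resulting rectangle $\mathcal R$ has sides at most $12b\kappa u\sigma^*=e\sigma^*/2$.

By Lemma 2, $\mathcal R$ contains $\mu^{V_c}(s,a)$ for all $s\in z$. By (4), it contains every value of $F^j$ on $z$. By convexity, it also contains the sample average of $X^{V_c}$ over any cell of $\hat h$ in $z$, and over $z$ itself. The first coordinate of the last average is $Q_c(z,a)$, by the Bellman equation of $M_D^c$.

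*Step 3: the residual is small.* Some point of $\mathcal R$ has second coordinate $(\sigma^*)^2-1$. So every $(q,w)\in\mathcal R$ has $1+w\ge(\sigma^*)^2-e\sigma^*/2\ge(\sigma^*)^2/4$, and

$$|q-Q_c(z,a)|\le e\sigma^*/2\le e\sqrt{1+w}.$$

This holds for every $z$ and $a$. Hence $Q_c$ satisfies the hypothesis of Lemma 4 both in $M$ and in $M_D^{\hat h}$. It is within $5eH$ of both $Q_M^*$ and $Q_{\hat h}$, so $\mathrm{Err}(\hat h,D)\le10eH=CHu$.

If $u$ is the smallest target in the list, then $*\in G$ and $c=\hat h$. Lemma 4 in $M$ then gives $\mathrm{Loss}(\hat h,D)\le6eH\le CHu$. □

### 4.3. Extension to Random Designs and Feature Selection

Now let the pairs $(s_i,a_i)$ be independent draws from a distribution $p$, which the algorithm need not know. Define $\rho_p$ like $\rho$, using the networks in which each state $s$ contributes an edge of conductance $p(s,a)$. The next two results are proved in Appendix C.

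**Corollary 2.** *In the setting of Corollary 1, for every $p$ and $\epsilon<H/72$, the number of samples necessary and sufficient for loss $\epsilon$ is $\tilde\Theta(H^3\rho_p(\mathcal H)/\epsilon^2)$.*

For feature selection, let $S=\{0,1\}^d$, let $h_T$ retain the coordinates in $T$, and let $\mathcal H=\{h_T:|T|\le k\}$. Call $p$ *$\beta$-spread* if, for every set $U$ of at most $2k$ coordinates, each combination of a pattern on $U$ and an action has probability at least $\beta2^{-|U|}/|A|$. The uniform distribution has $\beta=1$.

**Corollary 3.** *Let $p$ be $\beta$-spread and $n\ge16\beta^{-1}2^k|A|\ln(2^{k+2}|A||\mathcal H|^2/\delta)$. Algorithm 1, with a suitable list in each case, achieves each of the following with probability at least $1-2\delta$.*

*(i) If some candidate is a homomorphism, then*

$$\mathrm{Loss}(\hat h,D)=\tilde O\Bigg(\sqrt{\frac{2^k|A|H^3}{\beta n}}\Bigg).$$

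*(ii) In every MDP, given $\beta$ but no information about the approximation errors,*

$$\mathrm{Err}(\hat h,D)=\tilde O\Bigg(\min_{|T|\le k}\Bigg\{H\,\mathrm{Appr}(h_T)+\sqrt{\frac{2^{|T|}|A|H^3}{\beta n}}\Bigg\}\Bigg).$$

The hidden factors are polynomial in $k$ and polylogarithmic in $d$. A single known $h_T$ with $|T|=k\ge1$ already has $\rho_p\ge2^k|A|$. By Corollary 2, part (i) is therefore optimal up to these factors when $\beta$ is constant.

### 4.4. The Role of the Assumptions

An abstraction is *$Q^*$-irrelevant* if every $Q_M^*(\cdot,a)$ is measurable with respect to it (Li et al., 2006). This is weaker than being a homomorphism, and it is the criterion that Jiang et al. (2015) test. For candidates that are not nested, the two criteria have different costs.

**Theorem 3.** *Let $\gamma\ge3/4$. Let $x$ and $y$ be intersecting cells of $h$ and $g$ with $x\cup y\ne S$. Suppose the design has $m$ samples of some action in $x\cap y$. There are two MDPs, with $h$ being $Q^*$-irrelevant in one and $g$ in the other, such that every algorithm has loss at least $H/(16\sqrt{m+1})$ with probability at least $3/8$ in one of them. For a random design, the same holds with $m$ the expected count.*

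Thus indirect paths in the sample graph cannot make up for missing direct edges. For two disjoint sets of $k$ features, some pair of cells and some action have $m\le n/(4^k|A|)$. Loss $\epsilon\le H/32$ then requires $n=\Omega(4^k|A|H^2/\epsilon^2)$, whatever the design.

**Theorem 4.** *For every $\gamma\in(0,1)$ and $\alpha>0$, there are a set $\mathcal H=\{h,g,h\wedge g\}$, a design with $\rho(\mathcal H)\le\alpha$, and two MDPs with the following properties. In one $h$ is a homomorphism, and in the other $g$ is. Every algorithm has loss at least $\gamma H/4$ with probability at least $3/8$ in one of them.*

So permutability cannot be dropped from Corollary 1. Both theorems are proved in Appendix D.

## 5. Related Work

Table 1 compares the approaches to offline selection discussed below.

| Approach | Candidates | Requirement on the data | Rate |
|---|---|---|---|
| Jiang et al. (2015) | Nested | Counts $n^h(D)$ | $\epsilon^{-2}$ |
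| Common refinement | Arbitrary | Counts $n^{h\vee g}(D)$; $4^k$ for features | $\epsilon^{-2}$ |
| Xie & Jiang (2021) | Arbitrary value functions | Dominate every transition distribution | $\epsilon^{-4}$ |
| Lee et al. (2022) | Nested function classes | Concentrability | $\epsilon^{-2}$ |
| Algorithm 1 | Permutable | Resistance; $2^k$ for features | $\epsilon^{-2}$ |

*Table 1.* The last column gives the dependence of the sample size on the accuracy.

### 5.1. Hypothesis Tests and Tournaments

Hallak et al. (2013) and Jiang et al. (2015) test a coarse abstraction against a finer one. Lee et al. (2022) treat nested function classes. Pairwise comparison on a common refinement underlies the tournament of Xie & Jiang (2021); see also Jiang (2017). That tournament needs only realizability and does not depend on the sizes of the abstractions. In exchange, it requires $P(s'\mid s,a)/p(s')$ to be bounded, and this ratio is $|S|$ for deterministic dynamics and uniform data. Later tournaments for policy evaluation rely on conditioning, coercivity or occupancy-ratio assumptions (Liu et al., 2025; van der Laan et al., 2026).

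Choosing the most ambitious promise that survives all comparisons follows Lepski's principle. Comparing two estimators through a smoother third one follows Goldenshluger & Lepski (2009). That exact bisimulations are closed under common coarsening is classical (Givan et al., 2003).

### 5.2. Flows and Variance Bounds

The link between two-way layouts and electrical networks is well known in experimental design (Tjur, 1991). The work closest to our statistical step is by Chen et al. (2024). They estimate entries of an additive matrix by unit flows, and use voltages to prove lower bounds in terms of effective resistance. We borrow both ideas. The bias-variance duality in Lemma 1 is of the kind studied by Donoho (1994). What we add is the reduction of a sequential selection problem to such one-step estimates. Theorems 3 and 4 show that this reduction can fail, through error amplification similar in spirit to that of Amortila et al. (2020).

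The $H^3$ rate for a known representation, and the self-loop construction in Theorem 1, come from Azar et al. (2013). Lemma 2 uses the absorbing-state device of Agarwal et al. (2020). Lemma 4 is a total-variance argument with a residual term, and a closely related inequality is Equation (14) of Xi & Xie (2026). They show that general offline function approximation requires $H^4/\epsilon^2$ samples in our normalization. Corollary 3 attains $H^3/\epsilon^2$ even if no primitive state appears twice.

### 5.3. Feature Selection and the Online Setting

Hao et al. (2021) select features offline in sparse linear MDPs. Guo & Brunskill (2017) and Efroni et al. (2022) find relevant state variables online, under factored or exogenous dynamics. In Corollary 3, the discarded features may depend arbitrarily on the state and action. For general candidate sets, Modi et al. (2020) give an online lower bound that is nearly linear in the number of candidates.

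## 6. Conclusion

For permutable candidates, effective resistance measures how useful a dataset is for selecting a homomorphism. Sample counts are the special case that arises for nested candidates.

Some gaps remain. For lists with unequal targets, our bound is sharp for $Q$-value error, but the general bound on policy loss has an extra factor of $H$. Our loss is a maximum over starting states, and an average loss may have a different characterization. Finally, we do not know what replaces resistance for candidates that are not permutable.

## A. Proof of Theorem 1

*Proof of Lemma 1.* If there is no flow, then $h(s)$ and $g(s)$ lie in different components of the sample graph. Assign potential $t$ to the component of $h(s)$ and $0$ to the others. This proves (ii) in that case.

Suppose a flow exists. Every flow has $\sum_i\theta_i=1$, so distinct flows are not parallel. The Euclidean norm is therefore strictly convex on the set of flows, and the minimizer $\theta$ is unique.

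Lagrange multipliers for (1) give an $h$-measurable $\phi$ and a $g$-measurable $\psi$ such that, whenever $a_i=a$,

$$\nu_i:=\phi(s_i)-\psi(s_i)=\lambda\xi_i+\sqrt H\,\theta_i/\|\theta\|_2 .$$

Here $|\xi_i|\le1$, and $\xi_i=\operatorname{sign}\theta_i$ if $\theta_i\neq0$. It follows that

$$(|\nu_i|-\lambda)_+=\frac{\sqrt H\,|\theta_i|}{\|\theta\|_2},\qquad\phi(s)-\psi(s)=\sum_i\theta_i\nu_i=K.\tag{5}$$

View $\phi$ and $\psi$ as potentials on the left and right vertices. Nonzero current always runs strictly downhill. The flow is thus acyclic and decomposes into downhill paths from $h(s)$ to $g(s)$. These paths stay in one cell of $h\wedge g$, and each of their edges has $|\nu_i|\le K$. By (5), $|\theta_i|\le K\|\theta\|_2/\sqrt H\le K^2/H$. This proves (i).

Equation (5) also gives (2). Shift both potentials by a common constant so that $\psi(s)=0$, then clip both to $[0,t]$. This increases no $|\nu_i|$, which proves (ii). □

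All our lower bounds use two standard facts. The KL divergence between Bernoulli laws with means $q$ and $q'$ is at most $(q-q')^2/(q'(1-q'))$. If two laws of $D$ have divergence at most $1/12$, Pinsker's inequality bounds their total variation distance by $1/4$. Any test then errs with probability at least $3/8$ under one of them.

*Proof of Theorem 1.* Let $(s^\circ,a^\circ)$ attain the maximum in $K_\lambda(h,g)$. Take $\phi,\psi$ from Lemma 1 with $t=\min\{1,K_\lambda(h,g)\}$. Let $z$ be the $(h\wedge g)$-cell of $s^\circ$, and choose a state $\bot\notin z$. Put $q(v)=(4-v)/(8H)$.

For $f:S\to[0,1]$, define an MDP $M[f]$ as follows.

- States outside $z$ give reward $0$ and move to $\bot$.
- A state $s\in z$ gives reward $1$. It moves to $\bot$ with probability $q(f(s))$ under $a^\circ$, and with probability $q(\Delta/2)$ under any other action. Otherwise it moves to $s^\circ$.

Then $h$ is a homomorphism of $M[\phi]$, and $g$ is a homomorphism of $M[\psi]$.

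Let $f_1(s)$ be the point of $[\phi(s)-\lambda,\phi(s)+\lambda]$ nearest to $\psi(s)$. It lies between $\phi(s)$ and $\psi(s)$, and $f_1(s^\circ)=\Delta$. Our two MDPs are $M[f_1]$ and $M[\psi]$. Each transition distribution of $M[f_1]$ is within $\lambda/(4H)$ in $L_1$ of that of $M[\phi]$, so $\mathrm{Appr}(h)\le\lambda$ in $M[f_1]$.

On $[0,1]$ we have $q(1-q)\ge3/(16H)$. Also $|f_1-\psi|=(|\phi-\psi|-\lambda)_+$. By (2), the divergence between the two laws of $D$ is at most

$$\frac1{12H}\sum_{i:a_i=a^\circ}\big(f_1(s_i)-\psi(s_i)\big)^2\le\frac1{12}.$$

Repeating at $s^\circ$ an action with exit probability $q(v)$ has value $H/(1+\gamma(4-v)/8)$. The derivative of this in $v$ is at least $H/36$ on $[0,1]$. So $a^\circ$ is better than every other action by $H\Delta/72$ in the first MDP, and worse by $H\Delta/72$ in the second. The optimal values at $s^\circ$ also differ by at least $H\Delta/72$. A policy or estimate that beats the stated bounds therefore identifies the MDP. □

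## B. Proofs of the Lemmas for Theorem 2

*Proof of Lemma 2.* Fix $j,j',c,s,a$. Let $\theta$ be the flow in Definition 3, let $u=u_{jj'}$, and let $z$ be the $c$-cell of $s$. By consistency and Lemma 1, $\theta$ uses only samples in $z$, and

$$\lambda_j\|\theta\|_1\le u,\qquad\|\theta\|_2^2\le u^2/H,\qquad\|\theta\|_\infty\le u^2/H .$$

Step 1 of the algorithm ensures $\kappa u\le1$, and hence $u\sqrt L\le1$. Put $\sigma^2=1+\max_{\tilde s\in z}w^{V_c}(\tilde s,a)$.

*Bias.* Let $V$ be $c$-measurable with values in $[0,H]$. It is also $h_j$-measurable. The functions $s'\mapsto\gamma V(s')$ and $s'\mapsto\gamma(V(s')-V(\tilde s))^2/H$ are $h_j$-measurable with values in $[0,\gamma H]$. The second depends on $\tilde s$ only through $h_j(\tilde s)$.

Since $j$ is active, each coordinate of $\mu^V(\cdot,a)$ is therefore within $\lambda_j$ of an $h_j$-measurable function. By (1) and $\|\theta\|_1\ge1$,

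$$\Big\|\sum_i\theta_i\mu^V(s_i,a)-\mu^V(s,a)\Big\|_\infty\le\lambda_j(1+\|\theta\|_1)\le2u.\tag{6}$$

*Decoupling.* For $v\in[0,H]$, let $V^v$ be the optimal value function of $M_D^c$ after $z$ is made absorbing with reward $v/H$. It is independent of the outcomes of the samples in $z$. The Bellman equation shows that $V^v=V_c$ when $v=V_c(z)$. Contraction gives $\|V^v-V^{v'}\|_\infty\le|v-v'|$.

Take a grid of spacing $1/(4\sqrt n)$ in $[0,H]$. It has at most $5H\sqrt n$ points.

*Concentration.* For fixed $V$, the first coordinate of $X_i^V$ has variance at most $(1/2+\sqrt{Hw})^2$, where $w=w^V(s_i,a)$. The second has variance at most $Hw$. Both bounds are at most $\frac54H(1+w)$.

Condition on the outcomes outside $z$. For each grid point $v$ and each coordinate, Bernstein's inequality gives

$$\Big|\sum_i\theta_i\big(X_i^{V^v}-\mu^{V^v}(s_i,a)\big)\Big|\le u\sqrt{\tfrac52L\big(1+\max_{\tilde s\in z}w^{V^v}(\tilde s,a)\big)}+\tfrac23Lu^2$$

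except with probability $2\exp(-L)$. Our choice of $L$ covers a union bound over grid points, coordinates, $j$, $j'$, $c$, $a$ and the pair $(h_j(s),h_{j'}(s))$.

Now choose the grid point nearest to $V_c(z)$. Replacing $V^v$ by $V_c$ changes each coordinate of $X_i$ and $\mu$ by at most $1/\sqrt n$. Since $\|\theta\|_1\le\sqrt n\,u$, the sum changes by at most $2u$. Moreover, $1+\max_zw^{V^v}\le2\sigma^2$. Adding (6), we obtain

$$\|F_c^{jj'}(s,a)-\mu^{V_c}(s,a)\|_\infty\le u\sigma\sqrt{5L}+\tfrac23Lu^2+4u\le7u\sigma\sqrt L=\tfrac\kappa4u\sigma .$$

Finally, apply this with $j'=j$ at a state attaining the maximum in $\sigma$. It gives $\sigma_c^j(s,a)^2\ge\sigma^2-\sigma/4\ge\sigma^2/4$. Substituting $\sigma\le2\sigma_c^j(s,a)$ proves the lemma. □

*Proof of Lemma 3.* Call the members $g_1,g_2,\dots$ and the two states $s,\tilde s$. For an index set $I$, let $\sim_I$ be the equivalence relation of $\bigwedge_{i\in I}g_i$, with $\sim_\emptyset$ being equality. Because the relations commute, $\sim_I$ is their composition in any order.

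Choose a minimal $I$ with $s\sim_I\tilde s$. Then $|I|$ moves suffice, and it remains to bound $|I|$. We may assume $1\in I$.

For each $T\subseteq I\setminus\{1\}$ there is a state $s_T$ with $s\sim_Ts_T\sim_{I\setminus T}\tilde s$. Suppose two distinct subsets have $g_1(s_T)=g_1(s_{T'})$, and take $i\in T'\setminus T$ without loss of generality. Then

$$s\sim_Ts_T\sim_{\{1\}}s_{T'}\sim_{I\setminus T'}\tilde s .$$

This chain avoids $i$, which contradicts minimality. So the states $s_T$ lie in distinct cells of $g_1$, and $2^{|I|-1}\le N$. □

*Proof of Lemma 4.* Write $w=w^V$ and $\omega=e\sqrt{1+w}$. Fix a policy $\pi$ and a starting state $s_0$. Let $\langle\cdot\rangle$ denote expectation under the normalized discounted occupancy. For every function $f$ of the state, $\langle f-\gamma Pf\rangle=f(s_0)/H$.

Expanding the square in $w$ gives

$$Hw\le\big(\gamma P(V^2)-V^2\big)+2V(V-\gamma PV).$$

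The first term has nonpositive expectation. For the second, note that

$$V-\gamma PV+\omega\ge BQ-\gamma PV=R\ge0 .$$

Hence $V(V-\gamma PV)\le H(V-\gamma PV+\omega)$, and $\langle w\rangle\le2+2\langle\omega\rangle$. By Jensen's inequality, $\langle\omega\rangle^2\le e^2(3+2\langle\omega\rangle)$. Since $e\le1$, this implies $\langle\omega\rangle\le3e$.

Now $V^\pi(s_0)-V(s_0)=H\langle BQ-V\rangle$. This is at most $3eH$ for every policy, and at least $-3eH$ for a greedy one. The loss bound follows, as does $\|V^*-V\|_\infty\le3eH$. Since $w\le H$,

$$\|Q^*-Q\|_\infty\le\|BQ-Q\|_\infty+\gamma\|V^*-V\|_\infty\le e\sqrt{1+H}+3eH\le5eH.\qquad\square$$

## C. Proofs of Corollaries 2 and 3

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Suppose independent positive semidefinite $m\times m$ matrices have norm at most $\tau$, and their expectations sum to the identity. Then their sum has all eigenvalues in $[1/2,2]$, except with probability $2m\exp(-1/(8\tau))$.

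We apply it as in spectral sparsification (Spielman & Srivastava, 2011). Fix $h,g,a$ with $\rho_p(h,g)<\infty$. Let $\Lambda$ be the Laplacian of the sample graph and $n\Lambda_p$ its expectation. After normalizing by $n\Lambda_p$ on its range, each sample contributes a matrix of norm at most $\rho_p(h,g)/n$. Therefore

$$\tfrac n2\Lambda_p\preceq\Lambda\preceq2n\Lambda_p\tag{7}$$

except with probability $4N\exp(-n/(8\rho_p(h,g)))$. If (7) holds for every action, then $\rho(h,g)\le2\rho_p(h,g)/n$.

*Proof of Corollary 2.* For the upper bound, take a union bound in (7), condition on the design, and apply Theorem 2 as in Corollary 1.

For the lower bound, choose $h,g,s^\circ,a^\circ$ attaining $\rho_p=\rho_p(\mathcal H)$. Put $t=\min\{1,\sqrt{H\rho_p/n}\}$. Let $\phi,\psi$ be the voltages in the population network when $h(s^\circ)$ is held at $t$ and $g(s^\circ)$ at $0$, with voltage $0$ on all other components. They lie in $[0,t]$ and dissipate energy $t^2/\rho_p$. Hence (2) holds in expectation over the design, with $\lambda=0$. By the chain rule for KL divergence, the proof of Theorem 1 applies and gives loss at least $Ht/72$. This exceeds $\epsilon$ unless $n\ge H^3\rho_p/(72\epsilon)^2$. □

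*Proof of Corollary 3.* Fix $T,T',a$ and put $U=T\cup T'$. For the analysis only, thin the samples independently so that each pattern on $U$ is kept with action $a$ with probability exactly $\beta2^{-|U|}/|A|$ per draw. A flow on the thinned graph is also a flow on the original graph.

The thinned population network is a disjoint union of complete bipartite graphs with sides $m=2^{|T\setminus T'|}$ and $m'=2^{|T'\setminus T|}$. With unit conductances, the resistance across an edge of such a graph is $(m+m'-1)/(mm')$. The population resistances are thus at most $(2^{|T|}+2^{|T'|})|A|/\beta$.

By the condition on $n$, (7) holds for all the thinned graphs with probability at least $1-\delta$. Their electrical flows then satisfy

$$\|\theta\|_2^2\le\max\{\rho_T,\rho_{T'}\},\qquad\text{where }\rho_T=\frac{2^{|T|+2}|A|}{\beta n}.$$

Part (i) follows from Theorem 2 with the list used for Corollary 1.

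For (ii) we also need these flows to be short, which is a known property of expanders (Kelner & Maymounkov, 2011). We include the argument. The normalized Laplacian of a complete bipartite graph has spectral gap at least $1$. Equation (7) controls both the Laplacian and the degrees within a factor of $2$, so each thinned component has gap at least $1/4$.

Let $\Gamma$ be the degree matrix and $W=I-\frac12\Lambda\Gamma^{-1}$ the lazy random walk. Let $\chi$ be $+1$ at the source and $-1$ at the sink. The voltages are $\frac12\Gamma^{-1}\sum_{t\ge0}W^t\chi$. Degrees are at least $1$ and sum to at most $2n$, so Cauchy–Schwarz gives $\|W^t\chi\|_1\le2\sqrt n\,(7/8)^t$. Also $\|W^t\chi\|_1\le2$. Bounding each current by the sum of the absolute voltages at its ends,

$$\|\theta\|_1\le\tfrac12\sum_{t\ge0}\|W^t\chi\|_1\le4\ln n+9=:\ell .$$

It follows that the promises

$$\Big(h_T,\ \lambda,\ 2\lambda\ell+2\sqrt{H\rho_T}\Big),\qquad|T|\le k,\quad\lambda\in\{2^{-i}:0\le i\le\lceil\log_2n\rceil\},$$

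form a consistent list. If $\mathrm{Appr}(h_T)\le1$, one of them is active with $\lambda\le2\,\mathrm{Appr}(h_T)+1/n$. If $\mathrm{Appr}(h_T)>1$, the claimed bound for $T$ is trivial. Theorem 2 now gives (ii). □

## D. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $a^\circ$ be the action in the statement. Choose $s^\circ\in x\cap y$ and $\bot\notin x\cup y$. Put

$$\eta=\frac1{32\sqrt{m+1}},\qquad q=\frac{1-\gamma}\gamma\le\frac13 .$$

Rewards are Bernoulli, and the table lists their means minus $1/2$. Any transition probability not listed is a self-loop.

| State | Action $a^\circ$ | Other actions |
|---|---|---|
| $x\cap y$ | $\eta$ in $M_1$, $-3\eta$ in $M_2$ | $-\eta$ |
| $x\setminus y$ | $\eta$; to $s^\circ$ w.p. $q$ | $0$; to $\bot$ w.p. $q$ |
| $y\setminus x$ | $-3\eta$; to $s^\circ$ w.p. $3q$ | $-\eta$; to $s^\circ$ w.p. $q$ |
| elsewhere | $0$ | $0$ |

Subtract $H/2$ from all values. Using $\gamma H=H-1$ and $\gamma qH=1$, one checks row by row that the Bellman optimality equations are solved by

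$$Q_1(\cdot,a^\circ)=H\eta\,\mathbf 1_x,\qquad Q_1(\cdot,a)=(H-2)\eta\,\mathbf 1_x,$$

$$Q_2(\cdot,a^\circ)=-(H+2)\eta\,\mathbf 1_y,\qquad Q_2(\cdot,a)=-H\eta\,\mathbf 1_y,$$

for $a\ne a^\circ$. So $h$ is $Q^*$-irrelevant in $M_1$, and $g$ is $Q^*$-irrelevant in $M_2$.

The MDPs differ only in the reward of $a^\circ$ on $x\cap y$, and all means lie in $[1/4,3/4]$. The divergence is at most $\frac{16}3m(4\eta)^2\le\frac1{12}$, for fixed and random designs alike. At the absorbing state $s^\circ$, choosing $a^\circ$ loses $2H\eta$ in $M_2$. Choosing any other action loses $2H\eta$ in $M_1$. □

*Proof of Theorem 4.* Take an odd $\ell\ge\max\{7,64/\alpha\}$ and two actions. The states are the triples $(t,x,y)$ with $t\in\{1,2\}$, $x$ even, $y$ odd, $0\le x,y\le\ell^t$ and $|x-y|\le\ell$. Let $h$ retain $(t,x)$ and let $g$ retain $(t,y)$.

Sample each action $m=\lfloor\ell^2/32\rfloor$ times at every state with $|x-y|=1$. Each sample graph consists of two paths whose edges have multiplicity $m$. Thus $\rho(h,g)=\ell/m\le64/\ell\le\alpha$. An $(h,g)$-flow is also a flow for every other pair in $\mathcal H$, so $\rho(\mathcal H)\le\alpha$.

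States with $t=2$ are absorbing. Their rewards are Bernoulli, with mean $\frac14+\frac x{2\ell^2}$ in $M_1$ and $\frac14+\frac y{2\ell^2}$ in $M_2$.

States with $t=1$ give reward $1/2$, and one action stays in place. The other action leads from $(1,x,y)$ to a state in the $h$-cell $(2,\ell x)$ in $M_1$, and to a state in the $g$-cell $(2,\ell y)$ in $M_2$. When $|x-y|=1$, both MDPs use the state $(2,\ell x,\ell y)$.

Then $h$ is a homomorphism of $M_1$ and $g$ is a homomorphism of $M_2$. On the design, only the rewards at $t=2$ differ. The divergence is at most

$$2m\ell^2\cdot\frac{16}3\Big(\frac1{2\ell^2}\Big)^2\le\frac1{12}.$$

At $(1,0,\ell)$, leaving leads to mean reward $1/4$ forever in $M_1$, and to $3/4$ forever in $M_2$. Each action therefore loses $\gamma H/4$ in one of the two MDPs. □
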